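# Near-linear message passing for cascade size distributions on trees and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long does it take to find the probability of every possible cascade size in a large network? On a tree with $N$ nodes, existing message passing algorithms need quadratically many operations in the worst case. We reduce this to a near-linear number. For arbitrary response functions, transmission probabilities and degrees, a deterministic algorithm returns all $N+1$ probabilities with total error at most $\varepsilon$ in $O(N\log^2N\,\log(N/\varepsilon))$ operations. Each returned value is a lower bound, so the output certifies its own error. A second algorithm is exact and needs $O(N\log^2N)$ operations for the weighted independent cascade model, for bounded thresholds and for bounded degrees. Both bounds extend to networks with loops whose 2-connected blocks have bounded carving width.

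---

The average size of a cascade is cheap to compute on a tree, where belief propagation is exact [3]. For the independent cascade model, linear-time exact algorithms for the average also exist on networks of bounded pathwidth or treewidth [4,5]. An average says little about extreme events, however, since size distributions on finite networks can be broad and have several modes [6]. Exact recursions for the distribution on general networks range over all node configurations and are confined to small systems [7].

Burkholz [1] introduced Subtree Distribution Propagation (SDP), which gives the exact distribution on a tree for arbitrary response functions. Its worst-case cost is $O(N^2\log N)$. Burkholz and Quackenbush [2] obtained $O(N^2)$ for the independent cascade model with arbitrary link weights. These are the best bounds we know at full resolution. Both papers suggest a coarser grid of sizes to reach linear time, and both treat networks with loops by a tree approximation.

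We keep the full resolution and remove the quadratic cost. Our main algorithm, *Windowed Distribution Propagation (WDP)*, covers every model of [1,2]. It runs in near-linear time, with a cost that is logarithmic in $1/\varepsilon$. Our second algorithm, *Reduced Distribution Propagation (RDP)*, is exact. It runs in near-linear time when the response functions obey short linear recurrences. Both apply to a class of networks with loops, and both yield the activation probabilities of all nodes within a given tail event at the same cost.

Several ingredients are known. The conditioning on the order of activations comes from [1], and summarizing a subnetwork by its behavior at a small boundary is standard in algorithms on graph decompositions. Heavy paths are due to Sleator and Tarjan [8]. Fürer [9] computed graph polynomials of trees in $O(N\log^2N)$ operations, and balanced convolution trees are used for count variables in [10]. Given our messages, RDP mainly adapts these techniques. Cutting convolutions to concentration windows is familiar from knapsack algorithms [11,12]. The main new step is the treatment of a high-degree node with an arbitrary response function and branches of unequal sizes (Lemma 2). There, one side of a table grows while the other shrinks, a balance reminiscent of the power series composition algorithm of Kinoshita and Li [13].

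## Cascade model framework

Let $G=(V,E)$ be a connected undirected network with $N\ge2$ nodes. A node $v$ of degree $d_v$ has a *response function* $R_v$, which is a probability distribution on $\{0,\dots,d_v+1\}$. We write $R_v^c(a)=\sum_{l\le a}R_v(l)$. The node draws a threshold $\theta_v$ from $R_v$. Each ordered pair $(u,v)$ of neighbors is *open* with a *transmission probability* $w_{uv}$. All these choices are independent.

An active node sends one signal along each open pair that leaves it. A node $v$ becomes active once it has received at least $\theta_v$ signals, and then stays active. The final active set is the smallest set closed under this rule, so it does not depend on the order of updates. We write $s_v\in\{0,1\}$ for the final state of $v$ and $T=\sum_vs_v$. The goal is the distribution of $T$, or equivalently of the cascade size $\rho=T/N$. The framework of [1] is the case $w\equiv1$.

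We measure the loops of $G$ by its *block width* $k$, the largest carving width of any of its blocks (see Methods). Trees have $k=1$. Cacti, in which any two cycles share at most one node, have $k\le2$. Networks glued together from bounded cliques at single nodes have bounded $k$. So do all networks whose blocks have bounded treewidth and bounded internal degree [14]. A node may lie in any number of blocks, so its degree is unrestricted.

## Windowed distribution propagation (WDP)

SDP is slow for two reasons. On a long path, it rewrites a long distribution at every node. At a node of high degree, it builds a large two-dimensional table of the number of active descendants against the number of signals sent to the node.

Long paths are handled by linearity. Once the messages of the smaller branches are known, a node acts on the message of its largest branch as a small matrix of polynomials. These matrices can be multiplied in a balanced order.

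High degrees need another idea. Both coordinates of the table are sums of independent variables, so they concentrate in windows around their means. This alone is not enough. If a node has $N/2$ leaves and two large branches with broad size distributions, the table can still have about $N\times\sqrt N$ relevant entries.

WDP never builds this table. It starts from the response function and absorbs the branches in order of increasing size. Its state is indexed by the number of active nodes in the branches *already absorbed*, and by the number of signals from the branches *still to come*. Suppose that the branches contain $m$ nodes in total and that those of size below $s$ have been absorbed. The first coordinate then fluctuates by at most about $\sqrt{sm}$. At most $m/s$ branches remain, so the second fluctuates by at most about $\sqrt{m/s}$. The product of the two widths is about $m$ at every stage.

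The algorithm only ever discards probability mass. Its output $\hat p$ is therefore a lower bound, and $1-\sum_t\hat p(t)$ equals its total error.

## Reduced distribution propagation (RDP)

Many response functions carry little information. If $R_v^c$ satisfies a linear recurrence of order $\kappa$, the signal coordinate of the table can be reduced modulo a polynomial of degree $\kappa+1$ without any loss. RDP combines this reduction with the same treatment of paths. The table compares the operation counts on trees. The last column also holds for every fixed block width.

| Model | Earlier bound (exact) | This paper |
|---|---|---|
| Arbitrary responses and degrees | $O(N^2\log N)$ [1] | $O(N\log^2N\log(N/\varepsilon))$, total error $\le\varepsilon$ |
| Arbitrary responses, maximum degree $\Delta$ | $O(N^2\log N)$ [1] | $O(\Delta N\log^2N)$, exact |
| Bounded thresholds, arbitrary degrees | $O(N^2\log N)$ [1] | $O(N\log^2N)$, exact |
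| Weighted independent cascades | $O(N^2)$ [2] | $O(N\log^2N)$, exact |

## Discussion

On trees, the whole cascade size distribution costs only logarithmic factors more than its average. For any fixed $c$, error $N^{-c}$ is reached in $O(N\log^3N)$ operations, while the input and output already have size of order $N$. An event of probability $\pi$ is obtained with relative error $\delta$ by taking $\varepsilon=\delta\pi$, so rare events enter the cost only through $\log(1/\pi)$.

The results have limits. When a node of degree proportional to $N$ has an unstructured response function, we do not obtain an *exact* subquadratic algorithm, and we leave its existence open. Our constants grow very quickly with the block width. The bounds are asymptotic, and we report no numerical experiments.

## Methods

Logarithms are to base 2, and $O_k$ hides constants that depend only on $k$. An *arithmetic operation* is an operation on complex numbers or a comparison of real numbers. As in [1,2], we use the Fast Fourier Transform (FFT). The *area* $\mathcal A$ of a convolution is the number of cells in the rectangle that holds its result. Such a convolution costs $O(\mathcal A\log(2\mathcal A))$ operations.

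### Cascade models

We say that $R_v$ has *order at most $\kappa$* if we are given a monic polynomial $\chi_v(y)=\sum_j\chi_{v,j}y^j$ of degree $\kappa_v\le\kappa$ with
$$\sum_j\chi_{v,j}R_v^c(a+j)=0\qquad\text{for }0\le a\le d_v-\kappa_v .$$
The choice $\chi_v=y^{d_v+1}$ imposes no condition, so we may always assume $\kappa_v\le d_v+1$.

**The threshold model** [15] has $R_v^c(a)=F_v(a/d_v)$ for a distribution function $F_v$. In general, for instance with the normal thresholds used in [1], we only use the order bound $d_v+1$. Uniform thresholds on $[0,1]$ admit $\chi_v=(y-1)^2$. If $\theta_v\le r$ always holds, as in $r$-neighbor bootstrap percolation with random seeds, we can take $\chi_v=y^r(y-1)$.

**The independent cascade model** [16] with the general weights of [2] has $R_v(0)=p_v$, $R_v(1)=1-p_v$ and arbitrary $w_{uv}$. It admits $\chi_v=y(y-1)$. The version in [1] has $R^c_v(a)=1-(1-p)^{a+1}$ and admits $\chi_v=(y-1)(y-1+p)$.

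### Decomposition into pieces

The *blocks* of $G$ are its bridges and its maximal 2-connected subgraphs. A *carving* of a block is a tree whose leaves are the nodes of the block and whose inner vertices have degree three [17]. Each edge of the carving splits the nodes of the block into two sets. The *carving width* is the least $k$ for which some carving has at most $k$ links across every split. For fixed $k$, such a carving can be found in linear time if it exists [18]. For bridges and cycles it is immediate.

Choose a root $r\in V$. Every block has a unique *top* node closest to $r$. Every node $v\ne r$ is a non-top node of exactly one block $B(v)$. Define recursively
$$D_v=\{v\}\cup\bigcup_{B\text{ with top }v}S_B,\qquad S_B=\bigcup_{u\in B,\ u\text{ not its top}}D_u .$$
For a node set $S$, let $\partial S$ be the set of links with exactly one end in $S$. We arrange sets of two kinds in a rooted tree of *pieces*, with root $D_r=V$.

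* A *hub piece* is a set $D_v$. Its children are the sets $S_B$ for the blocks $B$ with top $v$. All links in its boundary, and in the boundaries of its children, are incident with $v$.
* A *join piece* is the disjoint union of its two children. We root the carving of $B$ at the top node of $B$ and follow it to assemble $S_B$ from the sets $D_u$ by joins. For a bridge, no join is needed.

The boundary of every piece other than $V$ is the set of links across one split of a carving, so $|\partial S|\le k$. There are at most $2N$ pieces. Also $|E|\le kN$, because every link lies in some $\partial D_v$. For a tree, the pieces are simply the rooted subtrees.

### Messages

The random data of a piece $S$ are the thresholds in $S$ and the states of the ordered pairs that start in $S$. An *input* $\sigma\in\{0,1\}^{\partial S}$ specifies which boundary links deliver a signal into $S$. We write $|\sigma|$ for its number of ones.

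Run the cascade inside $S$ with input $\sigma$. Let $X_S(\sigma)$ be the final number of active nodes, and let $\tau_S(\sigma)\in\{0,1\}^{\partial S}$ record the signals that leave $S$. The random monotone map $\tau_S$ is the *type* of $S$. The message of $S$ is the array of polynomials
$$Z_S[\tau,\sigma](x)=\mathbb E\big[x^{X_S(\sigma)}\mathbf 1\{\tau_S=\tau\}\big].$$
It has $O_k(1)$ entries, each of degree at most $|S|$. The single entry of $Z_V$ is $\sum_t\mathbb P(T=t)x^t$.

**Join rule.** Let $S=S'\cup S''$. Given types $\tau',\tau''$ and an input $\sigma$, start with no signals between $S'$ and $S''$ and iterate $\tau',\tau''$ until nothing changes. This gives final inputs $\sigma',\sigma''$ for the two parts, which are functions of $(\tau',\tau'',\sigma)$. It also gives an output for each $\sigma$, and thus a type $\tau'\diamond\tau''$. The rule is
$$Z_S[\tau,\sigma]=\sum_{\tau'\diamond\tau''=\tau}Z_{S'}[\tau',\sigma']\,Z_{S''}[\tau'',\sigma'']. \tag{1}$$

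**Hub rule.** Let $S=D_v$ have children $S_1,\dots,S_d$, where $d\geq0$. Let $\omega_c\in\{0,1\}^{\partial S_c}$ indicate the open pairs from $v$ into $S_c$. Let $\omega_0\in\{0,1\}^{\partial S}$ indicate those from $v$ out of $S$. Put
$$P_c^0(x,y)=\sum_\tau y^{|\tau(0)|}Z_{S_c}[\tau,0],\qquad P_c^1(x,y)=\sum_\tau y^{|\tau(0)|}\sum_\omega\mathbb P(\omega_c=\omega)\,Z_{S_c}[\tau,\omega].$$
On a tree with $w\equiv1$, these are the generating functions of the messages $I_c$ and $A_c$ of [1].

For $a\ge0$ and $s\in\{0,1\}$, let $f^s_{\tau,\sigma}(a)$ be the probability over $(\theta_v,\omega_0)$ that both of the following hold:

* the map $\sigma'\mapsto\omega_0\,\mathbf 1\{\theta_v\le a+|\sigma'|\}$ equals $\tau$;
* $\mathbf 1\{\theta_v\le a+|\sigma|\}=s$.

For a sequence $f$ and a polynomial $P(x,y)$, define the *contraction* $\langle f,P\rangle=\sum_af(a)\,[y^a]P$, which is a polynomial in $x$. The rule is
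$$Z_S[\tau,\sigma]=\Big\langle f^0_{\tau,\sigma},\prod_cP_c^0\Big\rangle+x\,\Big\langle f^1_{\tau,\sigma},\prod_cP_c^1\Big\rangle. \tag{2}$$

### Algorithmic complexity

WDP and RDP are two ways to evaluate (1) and (2). In the following statements, $k$ is fixed and $G$ is a connected network with $N\ge2$ nodes and block width at most $k$. The transmission probabilities are arbitrary.

**Theorem 1 (WDP).** *Let the response functions be arbitrary. Let $0<\varepsilon\le1/2$ and $L=\log(N/\varepsilon)$. A deterministic algorithm computes $\hat p(0),\dots,\hat p(N)$ with*
$$0\le\hat p(t)\le\mathbb P(T=t)\quad\text{for all }t,\qquad\sum_{t=0}^N\big(\mathbb P(T=t)-\hat p(t)\big)\le\varepsilon,$$
*in $O_k(NL\log^2N)$ arithmetic operations. With fixed-point numbers, and with all rounding errors included, the same guarantee is reached in $O_k\big(NL^2\log^{O(1)}(NL)\big)$ bit operations.*

**Theorem 2 (RDP).** *If every response function has order at most $\kappa\ge1$, the distribution of $T$ can be computed exactly in $O_k(\kappa N\log^2N)$ arithmetic operations.*

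**Corollary 3.** *Let $\varphi:\{0,\dots,N\}\to[0,1]$. All $N$ numbers $\mathbb E[s_v\varphi(T)]$ can be computed, each to within $\varepsilon$, with the number of arithmetic operations in Theorem 1. Under the hypothesis of Theorem 2, they can be computed exactly with the number of operations stated there.*

The choice $\varphi(t)=\mathbf 1\{t\ge t_0\}$ shows which nodes take part in large cascades. The conditional algorithm of [2] treats all cascade sizes at once and needs $O(N^2)$ operations. The proofs follow in the Supplementary Information.

## Supplementary Information

For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients, so that $|PQ|\le|P||Q|$. Inequalities between polynomials, arrays or matrices are meant coefficient by coefficient.

### S1. Correctness and stability of the rules

For an array $Z$ of polynomials indexed like a message, define
$$\|Z\|=\sum_\tau\max_\sigma|Z[\tau,\sigma]|.$$
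An exact message has norm 1, because $|Z_S[\tau,\sigma]|=\mathbb P(\tau_S=\tau)$ for every $\sigma$.

**Lemma 1.** *Equations (1) and (2) hold. Each defines a multilinear map $\Gamma$ of the children's messages with nonnegative coefficients. For arbitrary arrays,*
$$\|\Gamma(Z_1,\dots,Z_d)\|\le\prod_c\|Z_c\|.$$

*Proof.* For a join, run the cascades in $S'$ and $S''$ alternately to completion, passing on the signals they produce. After each round, the part just updated is in its final state for the input received so far. The signals therefore follow the iteration that defines $\sigma'$ and $\sigma''$. Since the order of updates is irrelevant, $\tau_S=\tau_{S'}\diamond\tau_{S''}$ and $X_S(\sigma)=X_{S'}(\sigma')+X_{S''}(\sigma'')$. The two parts have independent data, which gives (1).

For a hub, first run each child without input. Child $c$ sends $Y_c=|\tau_{S_c}(0)|$ signals to $v$. Put $a=\sum_cY_c$.

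* If $\theta_v>a+|\sigma|$, the cascade stops with $\sum_cX_{S_c}(0)$ active nodes and output $0$.
* Otherwise $v$ activates and child $c$ receives the input $\omega_c$. Further signals to $v$ have no effect. The cascade stops with $1+\sum_cX_{S_c}(\omega_c)$ active nodes and output $\omega_0$.

The triples $(Y_c,X_{S_c}(0),X_{S_c}(\omega_c))$ are independent of each other and of $(\theta_v,\omega_0)$. The polynomials $P_c^0$ and $P_c^1$ are the generating functions of $(X_{S_c}(0),Y_c)$ and $(X_{S_c}(\omega_c),Y_c)$. This gives (2).

Multilinearity and nonnegativity are visible in the formulas. For the norm bound, put $\zeta_c(\tau)=\max_\sigma|Z_c[\tau,\sigma]|$. In a join, the entry $[\tau,\sigma]$ of the result has size at most $\sum_{\tau'\diamond\tau''=\tau}\zeta_1(\tau')\zeta_2(\tau'')$. This bound is independent of $\sigma$, and its sum over $\tau$ is $\|Z_1\|\|Z_2\|$.

For a hub, put $\Pi(y)=\prod_c\sum_\tau\zeta_c(\tau)y^{|\tau(0)|}$. Then $\big|[y^a]\prod_cP_c^s\big|\le[y^a]\Pi$ for $s=0,1$. The sequence $g_\tau=f^0_{\tau,\sigma}+f^1_{\tau,\sigma}$ does not depend on $\sigma$, and $\sum_\tau g_\tau(a)=1$. The norm of the result is thus at most $\sum_\tau\langle g_\tau,\Pi\rangle=\Pi(1)=\prod_c\|Z_c\|$. ∎

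### S2. Contraction in windows

**Lemma 2.** *Let $P_1,\dots,P_d$ be polynomials in $x,y$ with nonnegative coefficients, where $d\ge1$. Suppose that $P_i(1,1)\le1$, $\deg_yP_i\le k$ and $\deg_xP_i\le n_i$ for positive integers $n_i$. Put $m=\sum_in_i$. Let $f:\{0,\dots,kd\}\to[0,1]$, let $H=\langle f,\prod_iP_i\rangle$, and let $\lambda\ge1$. One can compute a polynomial $\hat H$ with*
$$0\le\hat H\le H,\qquad|H-\hat H|\le6d\,e^{-2\lambda},$$
*by convolutions of total area*
$$O_k\Big(\lambda\sum_in_i\big(1+\log(m/n_i)\big)\Big).$$
*The number of arithmetic operations is at most $O_k(\log(2m))$ times this bound.*

*Proof.* **Windows.** For $I\subseteq\{1,\dots,d\}$, put
$$P_I=\prod_{i\in I}P_i,\quad\mu_I=\sum_{i\in I}\partial_xP_i(1,1),\quad\nu_I=\sum_{i\in I}\partial_yP_i(1,1),\quad q_I=\sum_{i\in I}n_i^2,$$
and define
$$J_I=\big\{t\in\{0,\dots,m\}:|t-\mu_I|\le\sqrt{\lambda q_I}\big\},\qquad K_I=\big\{a\in\{0,\dots,kd\}:|a-\nu_I|\le k\sqrt{\lambda|I|}\big\}.$$
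Thus $J_\emptyset=K_\emptyset=\{0\}$. For nonempty $I$, we have $|J_I|\le3\sqrt{\lambda q_I}$ and $|K_I|\le3k\sqrt{\lambda|I|}$.

Add $1-P_i(1,1)$ to the constant term of each $P_i$. This gives probability generating functions whose product over $I$ dominates $P_I$ and has means $(\mu_I,\nu_I)$. Hoeffding's inequality [19] states that a sum of independent variables with ranges of lengths $l_i$ deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/\sum_il_i^2)$. Hence:

> (W) The terms of $P_I$ with $x$-exponent outside $J_I$ have total mass at most $2e^{-2\lambda}$. So do the terms with $y$-exponent outside $K_I$.

**Step 1: branches of similar size.** Put $\ell=\lfloor\log m\rfloor$ and $C_j=\{i:2^j\le n_i<2^{j+1}\}$ for $0\le j\le\ell$. For each nonempty class $C_j$, multiply its polynomials along a balanced binary tree. At a vertex with index set $I=I'\cup I''$, form $\hat P_{I'}\hat P_{I''}$ and delete all terms outside $J_I\times K_I$. Call the result $\hat P_I$. A single factor $\hat P_{\{i\}}=P_i$ already lies in its window.

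By induction, $0\le\hat P_I\le P_I$. All masses are at most 1, so errors add under multiplication. By (W), each deletion removes mass at most $4e^{-2\lambda}$. Therefore
$$|P_{C_j}-\hat P_{C_j}|\le4(|C_j|-1)e^{-2\lambda}. \tag{3}$$

The convolution at $I$ has area $O_k(\lambda\sqrt{q_I|I|})=O_k(\lambda2^j|I|)$. Each of the $\lceil\log|C_j|\rceil$ levels thus has area $O_k(\lambda2^j|C_j|)$. For $i\in C_j$, we have $2^j\le n_i$ and $|C_j|\le m/2^j<2m/n_i$. Summing over the classes gives the claimed area for this step.

**Step 2: the sweep.** For $0\le j\le\ell+1$, let $I_j^-=\bigcup_{l<j}C_l$ and $I_j^+=\bigcup_{l\ge j}C_l$. Extend $f$ by zero. For $t,a\ge0$, define
$$\Phi_j(t,a)=\sum_bf(a+b)\,[x^ty^b]P_{I_j^-}.$$
Then $\Phi_0(t,a)=\mathbf 1\{t=0\}f(a)$ and $\Phi_{\ell+1}(t,0)=[x^t]H$. Since $0\le f\le1$,
$$0\le\Phi_j(t,a)\le[x^t]P_{I_j^-}(x,1),\qquad\text{and so}\qquad\sum_t\Phi_j(t,a)\le1. \tag{4}$$
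For a polynomial $Q$ and a table $\Phi$ that vanishes for $t<0$, put
$$(Q\star\Phi)(t,a)=\sum_{u,b}\Phi(t-u,a+b)\,[x^uy^b]Q .$$
This is a convolution after reversing the second coordinate. We have $\Phi_{j+1}=P_{C_j}\star\Phi_j$.

The algorithm keeps a table $\hat\Phi_j$ supported on $J_{I_j^-}\times K_{I_j^+}$. It takes $\hat\Phi_0$ to be the restriction of $\Phi_0$ to its window. It takes $\hat\Phi_{j+1}$ to be the restriction of $\hat P_{C_j}\star\hat\Phi_j$ to the next window. If $C_j$ is empty, nothing changes and no work is done. The output is $\hat H=\sum_t\hat\Phi_{\ell+1}(t,0)x^t$. By induction, $0\le\hat\Phi_j\le\Phi_j$, so $0\le\hat H\le H$.

**Error of the sweep.** Put
$$\pi_j(a)=[y^a]P_{I_j^+}(1,y),\qquad\mathcal E_j(\Phi)=\sum_{t,a\ge0}\Phi(t,a)\,\pi_j(a).$$
Then $\sum_a\pi_j(a)\le1$, $\mathcal E_0(\Phi_0)=H(1)$ and $\mathcal E_{\ell+1}(\hat\Phi_{\ell+1})=\hat H(1)$. Since $P_{I_j^+}=P_{C_j}P_{I_{j+1}^+}$, every table satisfies
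$$\mathcal E_{j+1}(P_{C_j}\star\Phi)=\mathcal E_j(\Phi).$$
By (W), the initial restriction lowers $\mathcal E_0$ by at most $2e^{-2\lambda}$. For nonempty $C_j$, the passage from $P_{C_j}\star\hat\Phi_j$ to $\hat\Phi_{j+1}$ lowers $\mathcal E_{j+1}$ in three ways.

1. Replacing $P_{C_j}$ by $\hat P_{C_j}$ loses at most $|P_{C_j}-\hat P_{C_j}|$, because $\sum_t\hat\Phi_j(t,a)\le1$ for every $a$.
2. Deleting $t\notin J_{I_{j+1}^-}$ loses at most $2e^{-2\lambda}$, by the first bound in (4) and (W).
3. Deleting $a\notin K_{I_{j+1}^+}$ loses at most $\sum_{a\notin K_{I_{j+1}^+}}\pi_{j+1}(a)\le2e^{-2\lambda}$, by the second bound in (4) and (W).

With (3), the class $C_j$ costs at most $4|C_j|e^{-2\lambda}$. Hence $|H-\hat H|=H(1)-\hat H(1)\le(4d+2)e^{-2\lambda}\le6de^{-2\lambda}$.

**Area of the sweep.** Both $I_j^-$ and $C_j$ are contained in $I_{j+1}^-$, and $C_j\subseteq I_j^+$. The convolution for a nonempty class $C_j$ therefore has area $O_k\big(\lambda(q_{I_{j+1}^-}|I_j^+|)^{1/2}\big)$. With $m_l=\sum_{i\in C_l}n_i$, we have
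$$q_{I_{j+1}^-}\le\sum_{l\le j}2^{l+1}m_l,\qquad|I_j^+|\le\sum_{l\ge j}2^{-l}m_l .$$
The inequality of arithmetic and geometric means gives
$$\big(q_{I_{j+1}^-}|I_j^+|\big)^{1/2}\le\tfrac12\big(2^{-j}q_{I_{j+1}^-}+2^j|I_j^+|\big)\le\sum_{l\le j}2^{l-j}m_l+\tfrac12\sum_{l\ge j}2^{j-l}m_l .$$
The sum over $j$ is at most $3m$. The entire sweep thus has area $O_k(\lambda m)$.

Every single convolution has area $O_k(m^2)$, so the FFT costs $O_k(\log(2m))$ operations per cell. The means take $O_k(m)$ operations. Each of the $O(d)$ windows is located by binary search in $O_k(\log(2m))$ operations. ∎

### S3. Heavy paths

For each piece $S$ with children, call one largest child $h(S)$ *heavy* and the others *light*. Put $m_S=|S|-|h(S)|$. If $S$ has no children, put $h(S)=\emptyset$, so that $m_S=1$. Following heavy children partitions the pieces into *heavy paths*. Let $\operatorname{top}(S)$ be the largest piece on the path of $S$.

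Fix the messages of the light children of $S$. By multilinearity,
$$Z_S=M_SZ_{h(S)},$$
where $M_S$ is a matrix with $O_k(1)$ entries. These entries are nonnegative polynomials in $x$ of degree at most $m_S$. For a piece without children, we let $M_S$ be the column $Z_S$, acting on single polynomials with the norm $|\cdot|$. A heavy path $S_1\supset\dots\supset S_n$ then satisfies
$$Z_{S_1}=M_{S_1}\cdots M_{S_n},\qquad\sum_im_{S_i}=|S_1|. \tag{5}$$

We evaluate products in the following *balanced order*. Given factors with positive integer weights $m_i$ and total weight $m$, choose a factor such that the factors to its left, and those to its right, weigh at most $m/2$ each. Multiply the two sides recursively, and combine the results with the chosen factor by at most two multiplications. Factor $i$ takes part in at most $1+\log(m/m_i)$ calls. The total weights of all calls therefore sum to at most
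$$\sum_im_i\big(1+\log(m/m_i)\big). \tag{6}$$

**Lemma 3.**
$$\sum_S\Big[m_S\Big(1+\log\frac{|\operatorname{top}(S)|}{m_S}\Big)+\sum_{c\text{ light child of }S}|c|\Big(1+\log\frac{m_S}{|c|}\Big)\Big]\le N(1+3\log N).$$

*Proof.* Share the first term equally among the $m_S$ nodes of $S\setminus h(S)$. Share the term of $c$ equally among the nodes of $c$.

Fix a node $v$. Let $c_1\subset\dots\subset c_q$ be the light pieces that contain $v$. Let $S^j$ be the parent of $c_j$, and put $S^0=D_v$. A light child has at most half the size of its parent, so $q\le\log N$. The pieces $S$ with $v\in S\setminus h(S)$ are exactly $S^0,\dots,S^q$. Moreover, $c_j=\operatorname{top}(S^{j-1})$ and $\operatorname{top}(S^q)=V$.

The logarithms charged to $v$ are thus those of the consecutive ratios in
$$m_{S^0}\le|c_1|\le m_{S^1}\le|c_2|\le\dots\le m_{S^q}\le N.$$
They sum to at most $\log N$. The constant terms sum to $2q+1$. ∎

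### S4. Proof of Theorem 1

**The algorithm.** Process the heavy paths from the bottom up. When a path is reached, approximate messages $0\le\hat Z_c\le Z_c$ are available for the light children of all its pieces. Let $\tilde M_S$ be the matrix defined by (1) or (2) from these approximations.

For a join, the entries of $\tilde M_S$ are sums of entries of the light message. We compute $\hat M_S=\tilde M_S$ in $O_k(m_S)$ operations.

For a hub with heavy child $h$, write $P_h^s=\sum_jy^jP_{h,j}^s(x)$, where $0\le j\le|\partial h|$. Each $P^s_{h,j}$ is a linear combination of entries of $Z_h$ with coefficients in $[0,1]$. Rule (2) becomes
$$Z_S[\tau,\sigma]=\sum_{s=0}^1x^s\sum_jP^s_{h,j}\,\Big\langle f^s_{\tau,\sigma}(\cdot+j),\prod_{c\text{ light}}P_c^s\Big\rangle. \tag{7}$$
So $\tilde M_S$ is determined by $O_k(1)$ contractions. The polynomials $P_c^s$ formed from $\hat Z_c$ are nonnegative, have mass at most 1, and have degrees at most $|c|$ in $x$ and $k$ in $y$. We apply Lemma 2 with $n_c=|c|$ to obtain $\hat M_S$. If there are no light children, the matrix is written down directly. The sequences $f^s_{\tau,\sigma}$ are tabulated from $R_v^c$ in $O_k(d_v)$ operations.

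Finally, we multiply the matrices $\hat M_S$ of the path in balanced order with weights $m_S$. This gives the approximate message of its top piece. The output $\hat p$ consists of the coefficients of $\hat Z_V$. All coefficients in the rules are nonnegative, so $0\le\hat M_S\le\tilde M_S\le M_S$. Hence the inequality $0\le\hat Z\le Z$ is preserved.

**Error.** Give matrices the operator norm induced by $\|\cdot\|$. This norm is submultiplicative, monotone on nonnegative matrices, and at most the sum of $|\cdot|$ over the entries. Lemma 1 gives $\|M_S\|\le1$, and so $\|\hat M_S\|\le1$.

Put $\delta(c)=\|Z_c-\hat Z_c\|$. Replacing the light messages one at a time and using Lemma 1 gives
$$\|M_S-\tilde M_S\|\le\sum_{c\text{ light}}\delta(c).$$
If $S$ has $d_S$ light children, Lemma 2 and (7) give $\|\tilde M_S-\hat M_S\|\le\gamma_kd_Se^{-2\lambda}$ for a constant $\gamma_k\ge1$. All factors in (5) have norm at most 1, so
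$$\delta(S_1)\le\sum_i\|M_{S_i}-\hat M_{S_i}\|\le\sum_i\Big(\gamma_kd_{S_i}e^{-2\lambda}+\sum_{c\text{ light child of }S_i}\delta(c)\Big).$$
Induction over the paths yields
$$\delta(V)\le\gamma_ke^{-2\lambda}\sum_Sd_S\le2\gamma_kNe^{-2\lambda}.$$
The left side is the total error of $\hat p$. It is at most $\varepsilon/2$ for $\lambda=\lceil\ln(4\gamma_kN/\varepsilon)\rceil=O_k(L)$.

**Cost.** By (6), the matrix products have total area $O_k(1)$ times the sum of the first terms in Lemma 3. By Lemma 2, the contractions have total area $O_k(\lambda)$ times the sum of the second terms. The total area is therefore $O_k(LN\log N)$. Each cell costs $O_k(\log N)$ operations, and all other work is within this bound. This proves the first claim.

**Rounding.** Work with $b$ binary places. Replace the scalars $f^s_{\tau,\sigma}(a)$ and $\mathbb P(\omega_c=\omega)$ by nonnegative multiples of $2^{-b}$ that lie below them by at most $2^{1-b}$. These can be found from the leading $b+O_k(\log N)$ bits of the input probabilities. The replacement only lowers the matrices, each by $O_k(N2^{-b})$ in norm.

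Perform every convolution exactly in integers, and round every computed array down to multiples of $2^{-b}$. This preserves all the inequalities above. There are $O_k(N)$ arrays with $O_k(N^2)$ cells each, so one rounding removes mass $O_k(N^22^{-b})$. Such a loss enters the error estimates additively, up to a factor $O_k(1)$: it is added to (3), to the decrease of $\mathcal E_j$, or to the norm error of a matrix or partial matrix product. The additional error is thus $O_k(N^32^{-b})$. This is at most $\varepsilon/2$ for a suitable $b=O_k(L)$.

All array entries lie in $[0,1]$. By Kronecker substitution, a convolution of area $\mathcal A$ is one multiplication of integers with $O_k(\mathcal AL)$ bits. Integers with $n$ bits can be multiplied in $n\log^{O(1)}n$ bit operations [20]. The bound on the total area gives the second claim. ∎

### S5. Proof of Theorem 2

We use the same algorithm, but compute the contractions in (7) exactly.

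Let $S=D_v$. Each $f^s_{\tau,\sigma}(a)$ is a linear combination of $1$ and $R_v^c(a),\dots,R_v^c(a+|\partial S|)$, with coefficients independent of $a$. The children send at most $d_v-|\partial S|$ signals to $v$. So only $R^c_v(0),\dots,R_v^c(d_v)$ enter (2), and we may redefine the later values by the recurrence of $\chi_v$.

Put $\psi=(y-1)\chi_v$, whose degree is at most $\kappa+1$. Every sequence $f$ in (7) now satisfies $\langle f,y^i\psi\rangle=0$ for all $i\ge0$. Hence
$$\langle f,P\rangle=\langle f,P\bmod\psi\rangle .$$
Since $\kappa_v\le d_v+1$, the right side needs only $O(k)$ of the redefined values. Each costs $O(\kappa)$ operations.

It therefore suffices to compute the two products $\prod_{c\text{ light}}P_c^s$ modulo $\psi$. We use the balanced order with weights $|c|$. A multiplication of total weight $\mu$ consists of a convolution of area $O(\kappa\mu)$ and at most $\mu+1$ divisions of univariate polynomials of degree $O(\kappa)$ by $\psi$. Each division takes $O(\kappa\log(2\kappa))$ operations [20]. We may assume $\kappa\le N$, so the multiplication costs $O(\kappa\mu\log N)$. Contracting the reduced products takes $O_k(\kappa m_S)$ further operations.

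By (6) and Lemma 3, the total over all hubs is $O_k(\kappa N\log^2N)$. The products along the heavy paths cost $O_k(N\log^2N)$, as before. Nothing is discarded, so the result is exact by Lemma 1. ∎

### S6. Proof of Corollary 3

Replace the explicit factor $x$ in the hub rule of $v$ by $z_vx$, where $z_v$ is a new variable. The proof of Lemma 1 shows that the exact root message becomes
$$\sum_{A\subseteq V}\mathbb P(\text{the final active set is }A)\;x^{|A|}\prod_{v\in A}z_v .$$

Run WDP once with all $z_v=1$ and freeze the windows it chooses. The computation then becomes a straight-line program in the $z_v$ with $O_k(NL\log^2N)$ operations. Its arrays are obtained by sums, products and deletions of cells in fixed positions. By the same induction as before, the coefficients of its output, viewed as a polynomial in $x$ and the $z_v$, lie between zero and the exact ones. Setting all variables to 1 shows that the deficits sum to at most $\varepsilon$.

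Let $\Psi(z)$ be the sum over $t$ of $\varphi(t)$ times the coefficient of $x^t$ in this output. Each $z_v$ appears with degree at most one, so
$$0\le\mathbb E[s_v\varphi(T)]-\frac{\partial\Psi}{\partial z_v}(1,\dots,1)\le\varepsilon .$$
By the theorem of Baur and Strassen [21], all first partial derivatives of a straight-line program can be evaluated with a constant factor more operations than the program itself. This proves the first statement. The same argument applied to RDP has no deficit and proves the second. ∎
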